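\documentclass[12pt, reqno]{amsart}
\usepackage[margin=3 cm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title[Uniformly Bounded Orthonormal Bases via Chaining]{Uniformly Bounded Orthonormal Bases of Holomorphic Sections via Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We use discrepancy theory and chaining in the kernel distance to construct uniformly bounded orthonormal bases of reproducing kernel Hilbert spaces. For every $d$ and $k$, the homogeneous holomorphic polynomials of degree $k$ on the unit sphere of $\C^d$ have an orthonormal basis bounded by $O(\sqrt{d\log 2d})$. Bourgain obtained bounds independent of $k$ for $d=2$ and $d=3$, and our result settles the remaining dimensions. We prove the same statement for the powers of any positive line bundle on a compact complex manifold, where Shiffman and Marzo--Ortega-Cerd\`a had found bounded orthonormal systems spanning a fraction of the space. We also treat spectral windows of the Laplacian. The main tool is an analogue of Spencer's theorem for orthonormal bases. It implies that every $N$-dimensional subspace of $\R^m$ or $\C^m$ has an orthonormal basis with all entries $O(1/\sqrt N)$.
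\end{abstract}
\maketitle

\section{Introduction}

On the unit circle, the monomials $z^k$ are orthonormal and have modulus one. On the unit sphere of $\C^d$ with $d\geq 2$ the monomials are still orthogonal, but they concentrate as the degree grows, and after normalization in $L^2$ they are no longer uniformly bounded. It is an old question whether a better choice of basis repairs this. The question makes sense for any finite-dimensional space of functions.

\begin{definition}[Flatness constant]\label{def:flat}
Let $\Omega$ be a compact metric space with a Borel probability measure $\mu$ of full support, and let $\F\in\{\R,\C\}$. Let $\HH\subseteq L^2(\mu)$ be a space of continuous $\F$-valued functions of finite dimension $N\geq1$. The \emph{flatness constant} of $\HH$ is
\[
 \Lambda(\HH):=\min_{e_1,\ldots,e_N}\ \max_{j\in[N]}\ \sup_{x\in\Omega}|e_j(x)|,
\]
where the minimum is over all orthonormal bases of $\HH$.
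\end{definition}

Write $\mathcal{P}_k(\C^d)$ for the space of homogeneous holomorphic polynomials of degree $k$, viewed as functions on the unit sphere with its uniform probability measure. The problem, which goes back to Bourgain's paper \cite{Bou85}, is whether
\begin{equation}\label{eq:problem}
 \sup_{k}\ \Lambda(\mathcal{P}_k(\C^d))<\infty\qquad\text{for every } d .
\end{equation}
Its geometric form \cite{Shi15,MOC15} asks the same for the spaces $H^0(M,L^k)$ of holomorphic sections of the powers of a positive line bundle $L$. The case \eqref{eq:problem} is that of the hyperplane bundle on projective space. We answer both questions affirmatively.

Throughout, logarithms are natural and $\log^+t:=\max\{\log t,0\}$. The constants in $\lesssim$ and $O(\cdot)$ are absolute unless we say otherwise. We write $P_E$ for the orthogonal projection onto a subspace $E$.

\subsection{The Discrepancy Approach}\label{sec:approach}

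Our starting point is the work of Bozzai and Rothvoss \cite{BR23} on coresets for kernel density estimators. They bound the supremum of a signed sum $\sum_x\beta(x)K(x,\cdot)$ in two steps. They first arrange that the sum is a subgaussian vector in the Hilbert space of $K$. They then control all query points at once by chaining in the kernel distance. In fixed dimension they also cut the domain into cells, so that the bound does not grow with the total volume.

The reproducing kernel of $\mathcal{P}_k(\C^d)$ is a multiple of $\ip{x}{y}^k$. Up to a phase it resembles a Gaussian kernel of bandwidth $1/\sqrt k$, so \eqref{eq:problem} also asks for kernel sums whose size does not depend on the volume of the domain in units of the bandwidth. We follow the same plan of subgaussian vectors, cells and chaining. Because we need vectors of norm one rather than signings, our subgaussian vectors come from a conditioned Gaussian instead of the Gram--Schmidt walk used in \cite{BR23}.

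The new difficulty is that a basis must exhaust the space. If bounded vectors are chosen one after another, the last ones are forced by orthogonality and may be sharply peaked. We deal with this in two stages. First, we steer the choices so that the diagonal of the kernel of the unused subspace decreases everywhere. This gives a basis that is bounded on average. Second, we repair its large members by mixing them with blocks of bounded vectors that were set aside in advance.

\subsection{Reproducing Kernels and the Kernel Distance}

Let $\HH$ be as in Definition \ref{def:flat}. Its reproducing kernel is $K(x,y)=\sum_j e_j(x)\overline{e_j(y)}$, for any orthonormal basis $(e_j)$. We use the feature map $\phi(x):=K(\cdot,x)/\sqrt N\in\HH$. For every $f\in\HH$ it satisfies
\begin{equation}\label{eq:reproducing}
 f(x)=\sqrt N\,\ip{f}{\phi(x)},\qquad \int_\Omega|\ip{f}{\phi(x)}|^2\,\mathrm{d}\mu(x)=\frac{\|f\|^2}{N}.
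\end{equation}

\begin{definition}[Kernel distance]
The \emph{kernel distance}, taken modulo phases, is
\[
 D_K(x,y):=\min_{\omega\in\F,\ |\omega|=1}\|\phi(x)-\omega\phi(y)\|.
\]
The \emph{radius} and the \emph{volume profile} of $K$ are
\[
 R_K:=\sup_{x\in\Omega}\|\phi(x)\|,\qquad v_K(r):=\inf_{x\in\Omega}\ \mu\{y: D_K(x,y)\leq r\}.
\]
\end{definition}

Since $\|\phi(x)\|^2=K(x,x)/N$ has mean one, we always have $R_K\geq1$. Also $\Lambda(\HH)\geq R_K$, because $K(x,x)=\sum_j|e_j(x)|^2$.

\subsection{Summary of Known Results}

Ryll and Wojtaszczyk \cite{RW83} found in each $\mathcal{P}_k(\C^d)$ a single polynomial of $L^2$ norm one whose supremum is bounded in terms of $d$ alone. Bourgain \cite{Bou85} proved \eqref{eq:problem} for $d=2$ by an explicit construction with Rudin--Shapiro signs. Some thirty years later he proved it for $d=3$ \cite{Bou16}. To our knowledge, the cases $d\geq4$ have remained open.

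In general dimension, earlier results give up either completeness or boundedness. Shiffman \cite{Shi15} constructed uniformly bounded orthonormal systems in $H^0(M,L^k)$ whose size is a fixed fraction of the dimension. Marzo and Ortega-Cerd\`a \cite{MOC15} raised the fraction to $1-\varepsilon$ for any $\varepsilon>0$, with a bound depending on $\varepsilon$. They proved the same for polynomials of degree at most $k$ on a real sphere. The case $\varepsilon=0$ was left open in both settings. A random orthonormal basis is complete, but random sections have supremum of order $\sqrt{\log k}$ \cite{SZ03,FZ14}. The same logarithm occurs for random combinations of Laplace eigenfunctions \cite{BL13}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Reference & Space & Fraction spanned & Bound\\ \hline
\cite{Bou85,Bou16} & $\mathcal{P}_k(\C^2)$, $\mathcal{P}_k(\C^3)$ & $1$ & $O(1)$\\
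\cite{Shi15} & $H^0(M,L^k)$ & a constant & independent of $k$\\
\cite{MOC15} & $H^0(M,L^k)$, real spheres & $1-\varepsilon$ & depends on $\varepsilon$\\
Random & $H^0(M,L^k)$ & $1$ & order $\sqrt{\log k}$\\
New & $\mathcal{P}_k(\C^d)$ & $1$ & $O(\sqrt{d\log 2d})$\\
New & $H^0(M,L^k)$, real spheres & $1$ & independent of $k$
\end{tabular}
\vspace{2mm}
\caption{Bounded orthonormal systems}
\end{table}

On the discrepancy side, the methods of Spencer \cite{Spe85}, Gluskin \cite{Glu89} and Lovett and Meka \cite{LM15} produce one unit vector $e\in\R^N$ with $|\ip{e}{u_i}|\lesssim\lambda_i/\sqrt N$, for given unit vectors $u_i$ and thresholds $\lambda_i\geq 1$ such that $\sum_i\exp(-\lambda_i^2)\leq N$. Bounds of this kind were combined with chaining by Matou\v{s}ek \cite{Mat95} and Mendelson \cite{Men11}. For entire bases, Sah, Sawhney and Zhao \cite{SSZ22} showed that every vertex-transitive graph on $m$ vertices has an orthonormal eigenbasis with entries $O(\sqrt{\log m/m})$, and that $O(1/\sqrt m)$ is not always possible.

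\subsection{Our Contributions}

Our first result replaces the scalar condition above by an operator inequality.

\begin{definition}[Admissible family]
Let $\HH$ be a finite-dimensional Hilbert space over $\F$. A finite family $(u_i,\lambda_i)_{i\in I}$ with $u_i\in\HH$, $\|u_i\|\leq1$ and $\lambda_i\geq1$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \sum_{i\in I}\exp(-\lambda_i^2)\,|\ip{f}{u_i}|^2\leq\|f\|^2\qquad\text{for all } f\in\HH.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:basis}
Let $(u_i,\lambda_i)_{i\in I}$ be an admissible family in an $N$-dimensional real or complex Hilbert space. Then there is an orthonormal basis $e_1,\ldots,e_N$ with
\[
 |\ip{e_j}{u_i}|\lesssim\frac{\lambda_i}{\sqrt N}\qquad\text{for all } i\in I,\ j\in[N].
\]
\end{theorem}

The dependence on the thresholds is optimal. To see this, split $\R^N$ into $N/s$ blocks of dimension $s$. In the unit sphere of each block take a $\frac12$-net of at most $5^s$ points, all with $\lambda_i=\sqrt{2s}$. This family is admissible, and every unit vector has inner product at least $\frac12\sqrt{s/N}$ with one of its members.

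Moreover, the scalar condition would not suffice. Keep only one block, with $s=\lfloor\log_5N\rfloor$, and put $\lambda_i=1$. Then $\sum_i\exp(-\lambda_i^2)\leq N$. However, every orthonormal basis has a member whose projection onto this block has norm at least $\sqrt{s/N}$.

\begin{coro}\label{cor:subspace}
Let $E\subseteq\F^m$ be an $N$-dimensional subspace, let $\delta_1,\ldots,\delta_m$ be the standard basis, and let $\rho:=\max_i\|P_E\delta_i\|$. Then $E$ has an orthonormal basis with
\[
 \|e_j\|_\infty\lesssim\frac{\rho\sqrt{\log(2/\rho)}}{\sqrt N}\lesssim\frac{1}{\sqrt N}\qquad\text{for all }j.
\]
\end{coro}

This is Theorem \ref{thm:basis} with $u_i=P_E\delta_i/\rho$ and $\lambda_i^2=1+2\log(1/\rho)$. Chaining turns Theorem \ref{thm:basis} into a statement about arbitrary kernels.

\begin{theorem}\label{thm:kernel}
Let $\HH$ be as in Definition \ref{def:flat}, with reproducing kernel $K$. Then
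\[
 \Lambda(\HH)\lesssim R_K+\int_0^{R_K}\sqrt{\log^+\frac{1}{N\,v_K(r)}}\ \mathrm{d}r .
\]
\end{theorem}

Without the factor $N$, this integral is a form of Dudley's bound for a random element of $\HH$. The factor $N$ cancels the volume of the domain. Since $v_K$ is nondecreasing and $\sqrt{\log(1/r)}$ is integrable on $(0,1)$, we obtain the following criterion.

\begin{coro}\label{cor:growth}
Suppose that $N v_K(r)\geq r^D/A$ for all $0<r\leq1$, where $A\geq1$ and $D\geq0$. Then
\[
 \Lambda(\HH)\lesssim R_K\sqrt{\log 2A}+\sqrt D .
\]
\end{coro}

Our remaining three results apply this criterion. The first proves \eqref{eq:problem}. Its dependence on $d$ is within a factor $O(\sqrt{\log d})$ of the best possible, even for a single polynomial.

\begin{theorem}\label{thm:ball}
For all $d\geq2$ and $k\geq1$,
\[
 \Lambda(\mathcal{P}_k(\C^d))\lesssim\sqrt{d\log(2\min\{k,d\})}.
\]
In particular, the Hardy space $H^2$ of the unit ball of $\C^d$ has an orthonormal basis of homogeneous polynomials bounded by $O(\sqrt{d\log d})$. Conversely, every $f\in\mathcal{P}_k(\C^d)$ satisfies $\|f\|_\infty\geq\sqrt{(d-1)/3}\,\|f\|_2$.
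\end{theorem}

For sections of a Hermitian line bundle, we define $\Lambda$ using the pointwise norm.

\begin{theorem}\label{thm:bundle}
Let $M$ be a compact connected complex manifold of dimension $d\geq1$. Let $L$ be a holomorphic line bundle on $M$ with a smooth Hermitian metric of positive curvature, and let $\mu$ be the normalized volume of the curvature form. Then
\[
 \sup_k\ \Lambda(H^0(M,L^k))<\infty ,
\]
where $k$ ranges over the positive integers with $H^0(M,L^k)\neq\{0\}$. For all sufficiently large $k$ we have $\Lambda(H^0(M,L^k))\lesssim\sqrt{d\log2d}$, with an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:spectral}
Let $M$ be a compact connected Riemannian manifold without boundary, with its normalized volume. Let $\HH_{t,w}$ be the real span of the eigenfunctions of $\sqrt{-\Delta}$ with eigenvalue in $[t-w,t]$. There are constants $w_M$ and $C_M$ such that
\[
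 \Lambda(\HH_{t,w})\leq C_M\sqrt{\log(2t/w)}\qquad\text{whenever } w_M\leq w\leq t.
\]
In particular, the polynomials of degree at most $k$ on the sphere $S^d$ have an orthonormal basis bounded independently of $k$.
\end{theorem}

The members of these last bases are combinations of eigenfunctions and need not be eigenfunctions themselves. Unlike Bourgain's bases, ours are not given by explicit formulas.

\section{Preliminaries}

In this section we construct one flat subgaussian unit vector in an arbitrary subspace. Fix an admissible family $(u_i,\lambda_i)_{i\in I}$ in an $N$-dimensional space $\HH$, and write
\[
 \|f\|_*:=\max_{i\in I}\frac{|\ip{f}{u_i}|}{\lambda_i},
\]
with $\|f\|_*=0$ if $I$ is empty. Subspaces and dimensions are over $\F$. For any subspace $E$, the family $(P_Eu_i,\lambda_i)$ is admissible in $E$ and defines the same seminorm there.

\subsection{Subgaussian Vectors}

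\begin{definition}
A random vector $g\in\HH$ is \emph{$\sigma$-subgaussian} if
\[
 \E\exp(\re\ip{g}{v})\leq\exp(\sigma^2\|v\|^2/2)\qquad\text{for all }v\in\HH.
\]
\end{definition}

If such a vector takes values in a fixed subspace $E$, then $v$ may be replaced by $P_Ev$ on the right. The Chernoff bound for the real and imaginary parts, followed by integration, gives
\begin{equation}\label{eq:tail}
 \PP\big[|\ip{g}{v}|>t\big]\leq4\exp\Big(-\frac{t^2}{4\sigma^2\|P_Ev\|^2}\Big),\qquad \E|\ip{g}{v}|^4\lesssim\sigma^4\|v\|^4 .
\end{equation}
Here and below, $\exp(-a/0)$ means $0$ for $a>0$.

Next, suppose that $g_1,g_2,\ldots$ is a finite sequence in which each $g_j$ lies in a fixed subspace $E_j$ and is $\sigma$-subgaussian conditionally on its predecessors. Then
\begin{equation}\label{eq:sum}
 \E\exp\Big(\re\Big\langle\sum_jg_j,v\Big\rangle\Big)\leq\exp\Big(\frac{\sigma^2}{2}\sum_j\|P_{E_j}v\|^2\Big).
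\end{equation}

We will sum tail bounds over $I$ by means of the following lemma. Its point is that the bound scales with the dimension of the subspace.

\begin{lemma}\label{lem:count}
For every subspace $E\subseteq\HH$ and every $a>1$,
\[
 \sum_{i\in I}\exp\Big(-\frac{a\lambda_i^2}{\|P_Eu_i\|^2}\Big)\leq\frac{\dim E}{a-1}.
\]
\end{lemma}
\begin{proof}
For $0<s\leq1\leq\lambda$ we have $a\lambda^2/s\geq\lambda^2+(a-1)/s$. Hence
\[
 \exp(-a\lambda^2/s)\leq\exp(-\lambda^2)\,\frac{s}{a-1}.
\]
Summing \eqref{eq:admissible} over an orthonormal basis of $E$ gives
\begin{equation}\label{eq:trace}
 \sum_{i\in I}\exp(-\lambda_i^2)\|P_Eu_i\|^2\leq\dim E .
\end{equation}
The two inequalities together prove the lemma.
\end{proof}

\subsection{\v{S}id\'ak's Lemma and Flat Random Vectors}

A \emph{symmetric slab} in a real Euclidean space is a set of the form $\{f:|\ip{f}{v}|\leq t\}$. We need two classical facts.

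\begin{theorem}[\v{S}id\'ak \cite{Sid67}, Anderson \cite{And55}]\label{thm:gauss}
Let $\gamma$ be the standard Gaussian measure on a real Euclidean space.
\begin{enumerate}
 \item[(i)] For symmetric slabs $S_1,\ldots,S_m$ one has $\gamma(\bigcap_iS_i)\geq\prod_i\gamma(S_i)$.
 \item[(ii)] For a closed convex set $B=-B$ and any vector $v$ one has $\gamma(B+v)\leq\gamma(B)$.
\end{enumerate}
\end{theorem}

The use of part (i) to find flat vectors is due to Gluskin \cite{Glu89}. Part (ii) shows that they can be taken subgaussian.

\begin{lemma}\label{lem:one}
In every subspace $E\subseteq\HH$ of dimension $n\geq1$ there is a random unit vector $g$ that is $(5/\sqrt n)$-subgaussian and always satisfies $\|g\|_*\leq34/\sqrt n$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $E$, regarded as a real space of dimension $n$ or $2n$. Put
\[
 B:=\{f\in E:\ |\re\ip{f}{u_i}|\leq12\lambda_i\text{ and }|\im\ip{f}{u_i}|\leq12\lambda_i\text{ for all }i\}.
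\]
Each of the two slabs belonging to $i$ misses a set of measure at most
\[
 \exp(-72\lambda_i^2/\|P_Eu_i\|^2)\leq\tfrac12.
\]
We use Theorem \ref{thm:gauss}(i), the bound $1-x\geq\exp(-2x)$ on $[0,\frac12]$, and Lemma \ref{lem:count}. They give
\[
 \gamma(B)\geq\exp(-4n/71)\geq\exp(-n/10).
\]

Let $h$ have law $\gamma$ conditioned on $B$. For $v\in E$, Theorem \ref{thm:gauss}(ii) gives
\[
 \E\exp(\re\ip{h}{v})=\exp(\|v\|^2/2)\,\frac{\gamma(B-v)}{\gamma(B)}\leq\exp(\|v\|^2/2),
\]
so $h$ is $1$-subgaussian. By Markov's inequality,
\[
 \gamma\{\|f\|^2\leq n/4\}\leq\exp(3n/8)\int\exp(-\tfrac32\|f\|^2)\,\mathrm{d}\gamma\leq\exp(3n/8)\,2^{-n}\leq\exp(-3n/10).
\]
Thus the event $\|h\|^2>n/4$ has probability at least $1-\exp(-1/5)\geq\frac16$.

Let $g$ be $h/\|h\|$ conditioned on this event. Then $\|g\|_*\leq24\sqrt2/\sqrt n\leq34/\sqrt n$. Both $g$ and $h$ are symmetric, so for every $v$,
\begin{align*}
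 \E\exp(\re\ip{g}{v})&=1+\E\big[\cosh(\re\ip{g}{v})-1\big]\\
 &\leq1+6\,\E\big[\cosh(2\re\ip{h}{v}/\sqrt n)-1\big]\\
 &\leq1+6\big(\exp(2\|v\|^2/n)-1\big)\leq\exp(12\|v\|^2/n).\qedhere
\end{align*}
\end{proof}

The law of $g$ is given explicitly in terms of $E$ and depends measurably on it. We may therefore apply the lemma to adaptively chosen subspaces.

\section{Proofs of Theorems \ref{thm:basis} and \ref{thm:kernel}}

We keep the notation of the previous section. Theorem \ref{thm:basis} rests on three lemmas. Two of them use a walk that stops moving against a constraint once that constraint becomes large, as in the algorithm of Lovett and Meka \cite{LM15}.

\subsection{A Basis That Is Flat on Average}

Lemma \ref{lem:one} bounds the variance of $g$ in each direction only from above. We first add a lower bound in any prescribed weighted sense.

\begin{lemma}\label{lem:steer}
There is an absolute constant $C_1\geq1$ with the following property. For every positive semidefinite operator $Q$ on $\HH$ there is a random unit vector $b\in\HH$ such that
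\begin{enumerate}
 \item[(i)] $\|b\|_*\leq300/\sqrt N$ always;
 \item[(ii)] $\E|\ip{b}{v}|^4\leq C_1\|v\|^4/N^2$ for all $v\in\HH$; and
 \item[(iii)] $\E\ip{Qb}{b}\geq\tr Q/(6N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an orthonormal eigenbasis of $Q$, with eigenvalues $q_1\geq\cdots\geq q_N$. Let $J$ be the largest integer with $2^{J+1}-1\leq N$, so that $N<2^{J+2}$. For $0\leq j\leq J$, let $E_j$ be the span of the eigenvectors with indices $2^j,\ldots,2^{j+1}-1$.

We visit these subspaces in order of increasing dimension, starting from $S_0:=0$. Given $S_j$, let
\[
 F_j:=\{i\in I:\ |\ip{S_j}{u_i}|>100\lambda_i\}.
\]
Call step $j$ \emph{successful} if $|F_j|\leq2^{j-1}$. In that case the subspace
\[
 \{f\in E_j:\ \ip{f}{u_i}=0\text{ for all }i\in F_j\}
\]
has dimension at least $2^{j-1}>0$. We draw $g_j$ from it by Lemma \ref{lem:one} and set $S_{j+1}:=S_j+2^{j/2}g_j$. If the step is not successful, we set $S_{j+1}:=S_j$. Let $S:=S_{J+1}$.

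Each step changes $\ip{S_j}{u_i}$ by at most $34\sqrt2\,\lambda_i$, and it does not change it at all once $i\in F_j$. Hence $\|S\|_*\leq150$.

Conditionally on the past, increment $j$ is $\sqrt{50}$-subgaussian and lies in $E_j$. The $E_j$ are orthogonal, so \eqref{eq:sum} shows that every $S_j$ is $\sqrt{50}$-subgaussian. Moreover, $S_j$ lies in $E_0\oplus\cdots\oplus E_{j-1}$, which has dimension less than $2^j$. By \eqref{eq:tail} and Lemma \ref{lem:count} with $a=50$,
\[
 \E|F_j|\leq\tfrac{4}{49}\,2^j .
\]
By Markov's inequality, each step is successful with probability at least $\frac34$.

Now condition on the success of step $J$, and put $b:=S/\|S\|$. On this event
\[
 N/4\leq2^J\leq\|S\|^2\leq N.
\]
This gives (i). Together with the moment bound in \eqref{eq:tail}, it also gives (ii).

After the conditioning, each step is still successful with probability at least $\frac12$. Since the $E_j$ are invariant under $Q$,
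\[
 \E\ip{Qb}{b}\geq\frac{1}{2N}\sum_{j=0}^J2^jq_{2^{j+1}-1}.
\]
Grouping the eigenvalues dyadically, we also have
\[
 \tr Q\leq q_1+\sum_{j=0}^J2^{j+1}q_{2^{j+1}-1}\leq3\sum_{j=0}^J2^jq_{2^{j+1}-1}.
\]
This proves (iii).
\end{proof}

We now remove such vectors one at a time. A potential function of multiplicative-weights type selects $Q$, so that the projections of the $u_i$ onto the unused subspace shrink polynomially with its dimension.

\begin{lemma}\label{lem:average}
There is an absolute constant $\alpha\in(0,1)$ such that $\HH$ has an orthonormal basis $b_1,\ldots,b_N$ with
\[
 \|b_n\|_*^2\lesssim\frac1N\Big(\frac Nn\Big)^{1-\alpha}\qquad\text{for all } n\in[N].
\]
\end{lemma}
\begin{proof}
Put $\theta:=1/(24+6C_1)$ and $\alpha:=\theta/2$, and define
\[
 \tau_n:=(n/N)^\theta,\qquad p_i:=\lambda_i^2+\log N,\qquad I_n:=\{i\in I:\ p_i\leq\theta n\}.
\]
We construct subspaces $\HH=\HH_N\supset\HH_{N-1}\supset\cdots\supset\HH_1$ with $\dim\HH_n=n$. The vector $b_n$ will be a unit vector of $\HH_n$, and $\HH_{n-1}$ will be its orthogonal complement in $\HH_n$. Writing $s_i(n):=\|P_{\HH_n}u_i\|^2$, we maintain the invariant
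\begin{equation}\label{eq:potential}
 \Psi_n:=\sum_{i\in I_n}\exp(-\lambda_i^2)\Big(\frac{s_i(n)}{\tau_n}\Big)^{p_i}\leq N .
\end{equation}
For $n=N$ this follows from \eqref{eq:trace}, because $s_i(N)\leq1\leq p_i$. Since $N\exp(\lambda_i^2)=\exp(p_i)$, the invariant implies
\begin{equation}\label{eq:shrink}
 s_i(n)\leq3\tau_n\qquad\text{for all } i\in I_n .
\end{equation}

\emph{Choosing $b_n$.} Suppose that $n\geq2$ and that \eqref{eq:potential} holds. By \eqref{eq:admissible} and \eqref{eq:shrink}, the family
\begin{equation}\label{eq:rescaled}
 u_i':=\frac{P_{\HH_n}u_i}{\sqrt{3\tau_n}},\qquad\lambda_i':=\sqrt{\lambda_i^2+\log(1/\tau_n)}\qquad(i\in I_n)
\end{equation}
is admissible in $\HH_n$. Let $w_i$ be the $i$th term of $\Psi_n$. Terms with $s_i(n)=0$ vanish now and at all later stages, so the sums in this step run over those $i\in I_n$ with $s_i(n)>0$. For $b\in\HH_n$ let
\[
 y_i(b):=\frac{|\ip{b}{u_i}|^2}{s_i(n)},
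\]
and let $Q$ be the positive semidefinite operator on $\HH_n$ with $\ip{Qb}{b}=\sum_iw_ip_iy_i(b)$. Then $\tr Q=\sum_iw_ip_i$.

Draw $b$ by applying Lemma \ref{lem:steer} in $\HH_n$ to the operator $Q$ and the family \eqref{eq:rescaled}. With $b_n=b$ and $y_i=y_i(b)\in[0,1]$, we have $s_i(n-1)=s_i(n)(1-y_i)$. Furthermore,
\[
 (1-y_i)^{p_i}\leq1-p_iy_i+\tfrac12p_i^2y_i^2,\qquad\Big(\frac{\tau_n}{\tau_{n-1}}\Big)^{p_i}\leq\exp\Big(\frac{2\theta p_i}{n}\Big)\leq1+\frac{4\theta p_i}{n},
\]
where the last step uses $p_i\leq\theta n$. Since $(1-y_i)^{p_i}\leq1$ and $I_{n-1}\subseteq I_n$, parts (ii) and (iii) of Lemma \ref{lem:steer} yield
\begin{align*}
 \E\Psi_{n-1}&\leq\sum_iw_i\Big(1-p_i\E y_i+\tfrac12p_i^2\E y_i^2+\frac{4\theta p_i}{n}\Big)\\
 &\leq\Psi_n+\frac1n\Big(-\frac16+\frac{C_1\theta}{2}+4\theta\Big)\sum_iw_ip_i\ \leq\ \Psi_n .
\end{align*}
We fix an outcome with $\Psi_{n-1}\leq\Psi_n$, which preserves \eqref{eq:potential}. At the end we let $b_1$ be any unit vector of $\HH_1$. Note that $I_1=\emptyset$.

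\emph{Bounding $b_n$.} Since $\sqrt{\tau_n}/n=N^{-1}(N/n)^{1-\alpha}$, we must show that
\begin{equation}\label{eq:goal}
 |\ip{b_n}{u_i}|^2\lesssim\lambda_i^2\,\frac{\sqrt{\tau_n}}{n}\qquad\text{for all }i\in I.
\end{equation}
If $i\in I_n$, then Lemma \ref{lem:steer}(i) for the family \eqref{eq:rescaled} gives
\[
 |\ip{b_n}{u_i}|^2\lesssim\frac{\tau_n\big(\lambda_i^2+\log(1/\tau_n)\big)}{n}\lesssim\lambda_i^2\,\frac{\sqrt{\tau_n}}{n}.
\]

If $i\notin I_n$, let $m:=\min\{N,\lceil p_i/\theta\rceil\}$, so that $n\leq m\leq2p_i/\theta$. Either $m=N$ or $i\in I_m$, and in both cases $s_i(m)\leq3\tau_m$. We also have $m\sqrt{\tau_m}\lesssim\lambda_i^2$. Indeed, if $\lambda_i^2\geq\log N$, then $m\leq4\lambda_i^2/\theta$. Otherwise $m\leq4\log N/\theta$, and then $m\sqrt{\tau_m}=m^{1+\alpha}N^{-\alpha}\lesssim1$. As $b_n\in\HH_m$ and $\sqrt{\tau_n}/n$ decreases in $n$, we conclude that
\[
 |\ip{b_n}{u_i}|^2\leq s_i(m)\leq3\tau_m\lesssim\lambda_i^2\,\frac{\sqrt{\tau_m}}{m}\leq\lambda_i^2\,\frac{\sqrt{\tau_n}}{n}.
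\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Absorbing the Large Vectors}

Lemma \ref{lem:average} gives $\sum_n\|b_n\|_*^2\lesssim1$, which is the desired bound on average. To make it uniform, we spread each large vector over many flat ones. Mixing of this kind goes back to Olevski\u{\i} \cite{Ole75} and to Ovsepian and Pe\l czy\'nski \cite{OP75}, who have infinitely many bounded vectors at their disposal. Our supply is limited, so we need blocks whose normalized sum is flat as well. We reserve them at the start, as in the absorbing method of combinatorics \cite{RRS06}.

\begin{lemma}\label{lem:block}
Let $G\subseteq\HH$ be a subspace, and let $\ell\geq1$ be an integer with $\dim G-\ell\geq N/2$. Then there are orthonormal vectors $g_1,\ldots,g_\ell\in G$ with
\[
 \max_{j\in[\ell]}\|g_j\|_*\leq\frac{68}{\sqrt N}\qquad\text{and}\qquad\Big\|\frac{g_1+\cdots+g_\ell}{\sqrt\ell}\Big\|_*\leq\frac{168}{\sqrt N}.
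\]
\end{lemma}
\begin{proof}
Given $g_1,\ldots,g_j$, let $S_j:=g_1+\cdots+g_j$, with $S_0=0$, and let
\[
 F_j:=\big\{i\in I:\ |\ip{S_j}{u_i}|>100\lambda_i\sqrt{\ell/N}\big\}.
\]
Suppose $j<\ell$. If $|F_j|\leq N/4$, consider the vectors of $G$ that are orthogonal to $g_1,\ldots,g_j$ and to all $u_i$ with $i\in F_j$. They form a subspace of dimension at least $N/4$, from which we draw $g_{j+1}$ by Lemma \ref{lem:one}. If $|F_j|>N/4$, we set $g_{j+1}:=0$.

In every outcome we have $\|g_j\|_*\leq68/\sqrt N$. The value $\ip{S_j}{u_i}$ stays constant once $i\in F_j$. Hence the sets $F_j$ increase with $j$, and
\[
 \|S_\ell\|_*\leq100\sqrt{\ell/N}+68/\sqrt N\leq168\sqrt{\ell/N}.
\]

By \eqref{eq:sum}, the vector $S_\ell$ is $10\sqrt{\ell/N}$-subgaussian. So \eqref{eq:tail} and Lemma \ref{lem:count} with $a=25$ give $\E|F_\ell|\leq N/6$. Choose an outcome with $|F_\ell|\leq N/4$. In it no $g_j$ was set to zero, so the $g_j$ are orthonormal.
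\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
With $\alpha$ as in Lemma \ref{lem:average}, set
\[
 \ell_n:=\Big\lfloor\frac\alpha2\Big(\frac Nn\Big)^{1-\alpha}\Big\rfloor\qquad(n\in[N]).
\]
Since $\sum_{n\leq N}n^{\alpha-1}\leq N^\alpha/\alpha$, we have $\sum_n\ell_n\leq N/2$. We can therefore apply Lemma \ref{lem:block} successively, each time in the orthogonal complement of the vectors already chosen. This produces a block of $\ell_n$ vectors for every $n$ with $\ell_n\geq1$.

The orthogonal complement of all the blocks has some dimension $N'\in[N/2,N]$. Lemma \ref{lem:average}, applied to the projected family, gives it an orthonormal basis $b_1,\ldots,b_{N'}$ with
\begin{equation}\label{eq:budget}
 \|b_n\|_*^2\lesssim\frac1N\Big(\frac Nn\Big)^{1-\alpha}\lesssim\frac{\ell_n+1}{N}.
\end{equation}
The blocks and the $b_n$ together form an orthonormal basis of $\HH$. The block vectors, and the $b_n$ with $\ell_n=0$, already have seminorm $O(1/\sqrt N)$.

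Now fix $n\leq N'$ with $\ell:=\ell_n\geq1$. Let $g_1,\ldots,g_\ell$ be the $n$th block, and let $f:=(g_1+\cdots+g_\ell)/\sqrt\ell$. The unit vectors $b_n$ and $f$ are orthogonal, so
\[
 U(x):=x-\ip{x}{b_n-f}\,(b_n-f)
\]
is a reflection of $\mathrm{span}\{b_n,g_1,\ldots,g_\ell\}$. It maps the given orthonormal basis of this span to
\[
 U(b_n)=f,\qquad U(g_j)=g_j+\frac{b_n-f}{\sqrt\ell}\quad(j\in[\ell]).
\]
By Lemma \ref{lem:block} and \eqref{eq:budget}, each of these vectors has seminorm $O(1/\sqrt N)$. The spans belonging to different $n$ are mutually orthogonal, so we can make all these replacements at once. The resulting basis proves the theorem.
\end{proof}

\subsection{Chaining in the Kernel Distance}

We now pass from finitely many constraints to all points of $\Omega$. We chain through the barycenters of nested cells, rather than through net points. The links are then martingale differences, and their orthogonality supplies \eqref{eq:admissible}.

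\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Write $R:=R_K\geq1$ and $v:=v_K$. We may assume that $v(r)>0$ for all $r>0$, since otherwise the integral is infinite. Consider the compact set
\[
 T:=\{\omega\phi(x):\ x\in\Omega,\ \omega\in\F,\ |\omega|=1\}\subseteq\HH.
\]
Let $\nu$ be the law of $\omega\phi(x)$ when $x\sim\mu$ and $\omega$ is uniform and independent of $x$. By \eqref{eq:reproducing},
\begin{equation}\label{eq:isotropic}
 \int_T|\ip{f}{t}|^2\,\mathrm{d}\nu(t)=\frac{\|f\|^2}{N}\qquad\text{for all } f\in\HH.
\end{equation}
Let $t=\omega\phi(x)$ and $0<r\leq R$. If $D_K(x,y)\leq r$, then $\|t-\omega_0\phi(y)\|\leq r$ for some phase $\omega_0$. A uniform phase lies within $r/R$ of $\omega_0$ with probability at least $r/(\pi R)$. Hence
\begin{equation}\label{eq:ball}
 \nu\{t'\in T:\ \|t-t'\|\leq2r\}\geq\frac{r\,v(r)}{\pi R}.
\end{equation}

\emph{The cells.} Let $r_j:=4^{-j}R$, and fix $J\geq0$ with $4^{-J}\leq N^{-1/2}$. For $0\leq j\leq J$, let $Z_j\subseteq T$ be a maximal set of points at mutual distance at least $r_j$. Put $\pi_{J+1}(t):=t$. For $j=J,\ldots,0$, let $\pi_j(t)$ be the point of $Z_j$ nearest to $\pi_{j+1}(t)$, with ties broken by a fixed order. Then
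\[
 \|t-\pi_j(t)\|\leq\sum_{j'\geq j}r_{j'}=\tfrac43r_j .
\]
The fibers of $\pi_j$ form a Borel partition $\mathcal{A}_j$ of $T$ into cells of diameter at most $3r_j$. Each of these partitions refines the previous one.

Suppose $z\in Z_j$ and $\|t-z\|\leq r_j/8$. Then $\|\pi_{j+1}(t)-z\|\leq r_j/3+r_j/8<r_j/2$, which forces $\pi_j(t)=z$. So \eqref{eq:ball}, with $r=r_{j+2}$, gives
\begin{equation}\label{eq:cellmass}
 \nu(A)\geq\frac{4^{-j}\,v(r_{j+2})}{16\pi}\qquad\text{for all } A\in\mathcal{A}_j .
\end{equation}

\emph{The links.} Let $c_A:=\nu(A)^{-1}\int_At\,\mathrm{d}\nu(t)$ be the barycenter of a cell $A$. For $A\in\mathcal{A}_0$ put $h_{0,A}:=c_A$. For $j\geq1$ and $A\in\mathcal{A}_j$ put $h_{j,A}:=c_A-c_{A'}$, where $A'\in\mathcal{A}_{j-1}$ contains $A$. In all cases $\|h_{j,A}\|\leq12r_j$.

Fix $f\in\HH$. The numbers $\ip{f}{h_{j,A}}$ are the values of the martingale differences of $t\mapsto\ip{f}{t}$ along the partitions $\mathcal{A}_j$. These differences are orthogonal in $L^2(\nu)$, so \eqref{eq:isotropic} implies
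\begin{equation}\label{eq:bessel}
 \sum_{j=0}^J\sum_{A\in\mathcal{A}_j}N\nu(A)\,|\ip{f}{h_{j,A}}|^2\leq\|f\|^2 .
\end{equation}
Define
\[
 u_{j,A}:=\frac{h_{j,A}}{12r_j},\qquad\lambda_j:=\sqrt{1+5j+\log^+\frac{1}{Nv(r_{j+2})}} .
\]
By \eqref{eq:cellmass} and $R\geq1$, for $A\in\mathcal{A}_j$ we have
\[
 \exp(-\lambda_j^2)\leq64^{-j}Nv(r_{j+2})\leq(12r_j)^2N\nu(A).
\]
Together with \eqref{eq:bessel}, this shows that the family $(u_{j,A},\lambda_j)$ is admissible.

\emph{The chain.} Take the orthonormal basis that Theorem \ref{thm:basis} provides for this family, and let $f$ be one of its members. Given $x\in\Omega$, let $A_j\in\mathcal{A}_j$ be the cell containing $\phi(x)$. Then $\sum_{j=0}^Jh_{j,A_j}=c_{A_J}$, and $\|\phi(x)-c_{A_J}\|\leq3r_J\leq3R/\sqrt N$. Therefore
\[
 |f(x)|=\sqrt N\,|\ip{f}{\phi(x)}|\lesssim R+\sum_{j=0}^Jr_j\lambda_j\lesssim R+\sum_{j\geq0}r_j\sqrt{\log^+\frac{1}{Nv(r_{j+2})}} .
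\]
Since $v$ is nondecreasing, the $j$th term of the last sum is at most a constant times the integral of $\sqrt{\log^+(1/(Nv(r)))}$ over $[r_{j+3},r_{j+2}]$. Summing over $j$ completes the proof.
\end{proof}

\section{Applications to Holomorphic Kernels}

In each application the dimension $N$ is comparable to the number of kernel balls of constant radius that fit into the domain. It remains to make this quantitative.

\subsection{The Szeg\H{o} Kernel of the Ball}

We use three standard facts about the unit sphere of $\C^d$ (see \cite{Rud80}). First, the monomials $z^\beta$ are orthogonal, with
\begin{equation}\label{eq:monomial}
 \|z^\beta\|_2^2=\frac{(d-1)!\,\beta!}{(d-1+|\beta|)!}.
\end{equation}
Second, the space $\mathcal{P}_k(\C^d)$ has dimension $N=\binom{k+d-1}{d-1}$ and kernel $K(x,y)=N\ip{x}{y}^k$. Third, for $0\leq s\leq1$ the set $\{y:|\ip{x}{y}|^2\geq1-s\}$ has measure $s^{d-1}$.

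\begin{proof}[Proof of Theorem \ref{thm:ball}]
We have $R_K=1$ and $D_K(x,y)^2=2-2|\ip{x}{y}|^k$. Let $0<r\leq1$ and $s:=r^2/(2k)$. If $|\ip{x}{y}|^2\geq1-s$, then $|\ip{x}{y}|^k\geq(1-s)^k\geq1-ks$, and so $D_K(x,y)\leq r$. Thus $v_K(r)\geq s^{d-1}$. Since
\[
 N=\prod_{j=1}^{d-1}\frac{k+j}{j}\geq\max\{1,k/d\}^{d-1},
\]
we obtain
\[
 Nv_K(r)\geq\Big(\frac{r^2}{2\min\{k,d\}}\Big)^{d-1}.
\]
Corollary \ref{cor:growth}, with $D=2d-2$ and $A=(2\min\{k,d\})^{d-1}$, gives the upper bound. The Hardy space is the orthogonal sum of the constants and the spaces $\mathcal{P}_k(\C^d)$, so the statement about $H^2$ follows.

For the lower bound, let $f\in\mathcal{P}_k(\C^d)$ and let $x$ be a unit vector. By homogeneity, the complex derivative of $f$ at $x$ in the direction $x$ is $kf(x)$. For a unit vector $y\perp x$, apply Cauchy's estimate to $\zeta\mapsto f(x+\zeta y)$ on the circle $|\zeta|=k^{-1/2}$. It bounds the derivative in the direction $y$ by
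\[
 \sqrt k\,(1+1/k)^{k/2}\|f\|_\infty\leq\sqrt{3k}\,\|f\|_\infty.
\]
Hence
\[
 \sum_{j=1}^d|\partial_jf(x)|^2\leq k^2|f(x)|^2+3k\|f\|_\infty^2 .
\]
By \eqref{eq:monomial}, the left side has integral $k(k+d-1)\|f\|_2^2$ over the sphere. It follows that $(d-1)\|f\|_2^2\leq3\|f\|_\infty^2$.
\end{proof}

\subsection{The Bergman Kernel of a Positive Line Bundle}

Let $M$ and $L$ be as in Theorem \ref{thm:bundle}, and let $g$ be the K\"ahler metric defined by the curvature of $L$. We normalize so that the hyperplane bundle on projective space gives the Fubini--Study metric $g_{FS}$ in which unit vectors $a,b$ are at distance $\arccos|\ip{a}{b}|$. For an orthonormal basis $s_1,\ldots,s_N$ of $H^0(M,L^k)$, let
\[
 B_k(x):=\frac1N\sum_{j=1}^N|s_j(x)|^2,\qquad\Phi_k(x):=[s_1(x):\cdots:s_N(x)].
\]
We need only the leading term of the Bergman kernel expansion.

\begin{theorem}[Tian \cite{Tia90}, Zelditch \cite{Zel98}, Catlin \cite{Cat99}]\label{thm:tian}
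As $k\to\infty$, one has $N=(1+o(1))(k/\pi)^d\,\mathrm{vol}_g(M)$ and $B_k\to1$ in $C^2(M)$. Moreover, $k^{-1}\Phi_k^*g_{FS}\to g$ uniformly on $M$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:bundle}]
Let $\Omega$ be the unit circle bundle of the dual of $L$. Give it the measure that projects to $\mu$ and is uniform on the fibers. A section $s$ of $L^k$ defines a function $\xi\mapsto\xi^{\otimes k}(s)$ on $\Omega$, whose modulus is the pointwise norm of $s$. This identification preserves inner products and suprema, so we are in the setting of Definition \ref{def:flat}.

Moving along a fiber multiplies $\phi$ by a phase. Thus $\|\phi\|$ and $D_K$ depend only on points of $M$, and $\|\phi\|^2=B_k$. The angle between the complex lines spanned by the feature vectors over $x$ and $y$ is the Fubini--Study distance between $\Phi_k(x)$ and $\Phi_k(y)$. By the triangle inequality,
\[
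 D_K(x,y)\leq\big|\sqrt{B_k(x)}-\sqrt{B_k(y)}\big|+R_K\,\mathrm{dist}_{FS}(\Phi_k(x),\Phi_k(y)).
\]
Theorem \ref{thm:tian} now shows that $R_K\to1$ and that, for all large $k$,
\[
 D_K(x,y)\leq2\sqrt k\ \mathrm{dist}_g(x,y)\qquad\text{for all }x,y\in M.
\]

As $t\to0$, a geodesic ball of radius $t$ has volume $(1+o(1))\pi^dt^{2d}/d!$, uniformly in its center. Take $t=r/(2\sqrt k)$. For all large $k$ and all $0<r\leq1$ we get
\[
 Nv_K(r)\geq\frac{r^{2d}}{2\cdot4^d\,d!}.
\]
Corollary \ref{cor:growth} gives $\Lambda(H^0(M,L^k))\lesssim\sqrt{d\log2d}$ for these $k$. Each of the finitely many remaining spaces has a finite flatness constant.
\end{proof}

\section{The Spectral Kernel of the Laplacian}

Our last application uses no complex structure. Let $M$ be as in Theorem \ref{thm:spectral}, of dimension $d\geq1$. Let $(\psi_j)$ be a real orthonormal basis of $L^2(\mu)$ with $-\Delta\psi_j=t_j^2\psi_j$ and $t_j\geq0$. In this section, implied constants may depend on $M$. We use the local Weyl law and its version for derivatives.

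\begin{theorem}[H\"ormander \cite{Hor68}, see also Xu \cite{Xu04}]\label{thm:weyl}
There are constants $c,c'>0$ such that, uniformly for $x\in M$ and $t\geq0$,
\begin{align*}
 \sum_{t_j\leq t}\psi_j(x)^2&=c\,t^d+O\big((1+t)^{d-1}\big),\\
 \sum_{t_j\leq t}|\nabla\psi_j(x)|^2&=c'\,t^{d+2}+O\big((1+t)^{d+1}\big).
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
For $0\leq w\leq t$ we have $wt^{d-1}\leq t^d-(t-w)^d\leq dwt^{d-1}$. Choose $w_M\geq1$ so large that, for $w_M\leq w\leq t$, this main term dominates the error in Theorem \ref{thm:weyl}. Then the kernel of $\HH_{t,w}$ satisfies $K(x,x)\asymp wt^{d-1}$ uniformly in $x$. Integrating gives $N\asymp wt^{d-1}$, and hence $R_K\lesssim1$.

The second estimate of Theorem \ref{thm:weyl} gives
\[
 \sum_{t_j\in[t-w,t]}|\nabla\psi_j(x)|^2\lesssim wt^{d+1}\lesssim t^2N .
\]
So $\phi$ is $O(t)$-Lipschitz. For $0<r\leq1$ this implies $v_K(r)\gtrsim(r/t)^d$, and therefore
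\[
 Nv_K(r)\gtrsim\frac wt\,r^d .
\]
Corollary \ref{cor:growth}, with $D=d$ and $A=O(t/w)$, proves the bound.

On $S^d$, the polynomials of degree at most $k$ form the space $\HH_{t,t}$ with $t=\sqrt{k(k+d-1)}$. This gives the last assertion for all large $k$, and hence for all $k$.
\end{proof}

\section{Conclusions and Potential Future Questions}

We have shown that a space of functions has a bounded orthonormal basis as soon as its kernel is $O(N)$ on the diagonal and its kernel balls of radius $r$ have measure at least a constant times $r^{O(1)}/N$. This settles the existence of uniformly bounded orthonormal bases for homogeneous polynomials in every dimension, for the powers of any positive line bundle, and for polynomials of bounded degree on real spheres.

Three questions remain. First, Theorem \ref{thm:ball} places $\sup_k\Lambda(\mathcal{P}_k(\C^d))$ between constant multiples of $\sqrt d$ and $\sqrt{d\log d}$, and we do not know its true order. Second, one would like explicit bases for $d\geq4$, comparable to those of \cite{Bou85,Bou16}. Third, our method does not decide whether the spherical harmonics of a single degree $k$ on $S^2$ have bounded orthonormal bases. That space has dimension $2k+1$, while about $k^2$ kernel balls of constant radius are needed to cover the sphere. Theorem \ref{thm:kernel} therefore gives only $O(\sqrt{\log k})$, the same order as a random basis.

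\end{document}
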